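# A SHORT PROOF OF THE QUADRATIC CONDITIONS OF WEAK OPTIMALITY FOR PROBLEMS LINEAR IN THE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Mayer problem on a fixed time interval, linear in an unconstrained control, with $C^2$ data and finitely many endpoint constraints. We give a short proof of Dmitruk's no-gap conditions for a weak minimum, including the lower bound for the violation function at pairs that do not satisfy the control system. Neither regularity of the constraints nor uniqueness of the multipliers is assumed. The necessity follows from one finite-dimensional minimization, and the sufficiency from one estimate of the residual in the linearized system. The proof uses no Lyusternik theorem, separation theorem, Hoffman lemma or weak compactness.

**Keywords.** Critical cone; Penalty function; Quadratic order; Second variation; Singular extremal; Violation function.

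**2020 Mathematics Subject Classification.** 49K15.

## 1. The Problem and the Main Result

We study the following Mayer problem on a fixed interval $[0,T]$, in which $p=(x(0),x(T))$ denotes the pair of endpoints:

$$J:=\varphi_0(p)\to\min,\qquad \varphi_i(p)\le 0\quad(i=1,\dots,d),\qquad \eta(p)=0, \tag{1.1}$$

$$\dot x=f(t,x)+F(t,x)\,u. \tag{1.2}$$

The pair $w=(x,u)$ lies in $W=AC^n[0,T]\times L_\infty^r[0,T]$. The functions $\varphi_i$ and the vector function $\eta$ are of class $C^2$ on an open set $\mathscr P\subset\mathbb R^{2n}$, and $f,F$ are of class $C^2$ on an open set $\mathscr Q\subset\mathbb R^{1+n}$.

A solution $w$ of (1.2) whose state has its graph in $\mathscr Q$ is a *process*. It is *admissible* if $p\in\mathscr P$ and the constraints in (1.1) hold. Put $\|w\|_\infty=\|x\|_\infty+\|u\|_\infty$. A *weak minimum* is a local minimum among admissible processes with respect to this norm.

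Fix an admissible process $\hat w=(\hat x,\hat u)$ and subtract a constant from the cost so that $J(\hat w)=0$. Derivatives written without arguments are taken along $\hat w$. Let $I=\{i\ge0:\varphi_i(\hat p)=0\}$, and put

$$\Phi=\big((\varphi_i)_{i\in I},\ \eta\big):\mathscr P\to\mathbb R^m,\qquad Z=\{a\in\mathbb R^m:\ a_i\le0\text{ for }i\in I,\text{ the other components are }0\}.$$

The linearization of (1.2) is

$$\dot{\bar x}=A\bar x+B\bar u,\qquad A=f_x+(F\hat u)_x,\qquad B=F(t,\hat x(t)). \tag{1.3}$$

The *critical cone* $K_0$ consists of the solutions $\bar w=(\bar x,\bar u)\in W$ of (1.3) whose endpoints satisfy $\Phi'\bar p\in Z$.

For a row vector $\lambda=(\alpha,\beta)\in\mathbb R^m$ with $\alpha=(\alpha_i)_{i\in I}$, put $l=\lambda\Phi$ and define the Lipschitz row function $\psi$ by

$$\dot\psi=-\psi A,\qquad \psi(T)=-l_{x_T}. \tag{1.4}$$

It depends linearly on $\lambda$. Let $\Lambda$ be the compact set of all $\lambda$ such that

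$$\alpha\ge0,\qquad \sum_{i\in I}\alpha_i+|\beta|=1,\qquad \psi(0)=l_{x_0},\qquad \psi B=0. \tag{1.5}$$

The process $\hat w$ is *stationary* if $\Lambda\neq\varnothing$. With $H=\psi(f+Fu)$, $Q=H_{xx}$ and $P=H_{ux}$, the Lagrange function and its second variation are

$$\mathscr L[\lambda](w)=l(p)+\int_0^T\big(\psi\dot x-H(t,x,u)\big)\,dt,$$

$$\Omega[\lambda](\bar w)=(l''\bar p,\bar p)-\int_0^T\big((Q\bar x,\bar x)+2(P\bar x,\bar u)\big)\,dt. \tag{1.6}$$

We write $\Omega[\Lambda](\bar w)=\max_{\lambda\in\Lambda}\Omega[\lambda](\bar w)$. The matrices $A,Q$ are bounded, and $B,P$ are Lipschitz in $t$, uniformly in $\lambda\in\Lambda$.

Finally, the *quadratic order* and the *violation function* are

$$\gamma(\bar w)=|\bar x(0)|^2+\int_0^T|\bar y|^2dt+|\bar y(T)|^2,\qquad\text{where }\ \dot{\bar y}=\bar u,\quad \bar y(0)=0,$$

$$\sigma(w)=\sum_{i\in I}\varphi_i^+(p)+|\eta(p)|+\int_0^T|\dot x-f(t,x)-F(t,x)u|\,dt,\qquad a^+=\max\{a,0\}.$$

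**Theorem 1.1** (Dmitruk [4, 5], [6, Theorem 1.2])**.** *Let $\hat w$ be a stationary process.*

*a) If $\hat w$ is a weak minimum, then $\Omega[\Lambda](\bar w)\ge0$ for all $\bar w\in K_0$.*

*b) If for some $c>0$*

$$\Omega[\Lambda](\bar w)\ge c\,\gamma(\bar w)\qquad\text{for all }\bar w\in K_0, \tag{1.7}$$

*then $\hat w$ is a strict weak minimum, and there are $b,\delta>0$ such that*

$$\sigma(w)\ge b\,\gamma(w-\hat w)\qquad\text{for all }w\in W\text{ with }\|w-\hat w\|_\infty<\delta. \tag{1.8}$$

The pairs $w$ in (1.8) need not satisfy (1.2). Since $\|w\|_\infty\le|x(0)|+\|\dot x\|_1+\|u\|_\infty$, the estimate holds in particular on a neighborhood of $\hat w$ in the natural norm of $W$, which is how it is stated in [6].

**Example.** Let $\dot x_1=u$, $\dot x_2=x_1^2$, $x(0)=0$, $J=x_1^2(1)+x_2(1)$ and $\hat w=0$. Then $\Lambda$ is a single point, and on $K_0$ we have $\Omega=\bar x_1^2(1)+\int_0^1\bar x_1^2\,dt=\gamma$. So (1.7) holds, although oscillating controls show that $\Omega$ dominates no positive multiple of $\|\bar u\|_2^2$.

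Theorem 1.1 was first derived from the general theory of Levitin, Milyutin and Osmolovskii [3]. The recent proof in [6] passes through an abstract two-norm theorem, which rests on the Lyusternik theorem, the Dubovitskii–Milyutin separation theorem and the Hoffman lemma. To apply it, one eliminates the state by (1.2), builds and estimates a second order expansion of the solution map, and identifies two forms of the second variation. Related classes of problems are treated in [7, 8]. There the necessity is split into a degenerate and a nondegenerate case, the latter settled by correcting the equality constraints and by duality. The sufficiency is obtained for the Goh-transformed second variation on an $L_2$ extension of the cone.

Our proof is shorter for the following reasons.

- For the necessity, we minimize a penalty function near a point shifted in the given critical direction. The gradients of the penalty converge to the required multiplier, and degenerate constraints need no separate treatment.
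- For the sufficiency, we normalize by a norm that already contains the state. Then no estimate for solutions of the nonlinear system is needed: its nonlinearity and its violation form a single residual in (1.3).
- To reach the critical cone, we move the endpoints to their limit by a linear map defined on a finite-dimensional space. This replaces the Hoffman lemma.

The individual devices have precedents. Penalty proofs of the multiplier rule go back to McShane [9]. Lowering the cost level and taking normalized residuals as multipliers is in the manner of Ekeland [10] and Clarke [11]. For second order conditions obtained by penalties, see Arutyunov [12], and for perturbed minimization along a critical direction, see [13, 14]. The lemmas of Section 2 are standard (compare [7, 8]), and the substitution in Lemma 2.1 is Goh's [2]. The argument by a violating sequence and the integration by parts in the mixed term also occur in [6, 7]. Our contribution is the way these devices are combined in Sections 3 and 4.

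## 2. The Linearized System and the Lagrange Function

Let $S\subset W$ be the space of all solutions of (1.3), and let $E\subset\mathbb R^{2n}$ be the subspace formed by their endpoints. Choosing one solution for each vector of a basis of $E$, we obtain a linear map

$$R:E\to S\qquad\text{such that }Rh\text{ has endpoints }h.$$

It is continuous because $E$ is finite-dimensional. We also define a norm $\nu$ on $W$ by

$$\nu^2(\bar w)=\gamma(\bar w)+|\bar x(T)|^2+\int_0^T|\bar x|^2dt .$$

Clearly $\nu(\bar w)\le C\|\bar w\|_\infty$. Here and below, $C$ denotes various constants.

**Lemma 2.1.** *On $S$ one has $\nu^2\le C\gamma$.*

*Proof.* The function $\xi=\bar x-B\bar y$ satisfies $\dot\xi=A\xi+(AB-\dot B)\bar y$ and $\xi(0)=\bar x(0)$. By the Gronwall lemma, $\|\xi\|_\infty\le C\sqrt\gamma$. Hence $|\bar x(t)|\le C(\sqrt\gamma+|\bar y(t)|)$ for all $t$. □

For any $\lambda$ and any $\bar w\in W$, integrating $(\psi\bar x)^{\boldsymbol\cdot}$ with the help of (1.4) gives

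$$l'\bar p+\int_0^T\psi\,(\dot{\bar x}-A\bar x-B\bar u)\,dt=(l_{x_0}-\psi(0))\,\bar x(0)-\int_0^T\psi B\bar u\,dt. \tag{2.1}$$

**Lemma 2.2.** *If $\lambda\ne0$, $\alpha\ge0$ and $\lambda\Phi'h=0$ for all $h\in E$, then a positive multiple of $\lambda$ lies in $\Lambda$.*

*Proof.* The left side of (2.1) vanishes on $S$, where $\bar x(0)$ and $\bar u$ are arbitrary. So $\psi(0)=l_{x_0}$ and $\psi B=0$. □

**Lemma 2.3.** *For $\bar w\in W$ with $\|\bar w\|_\infty\to0$, uniformly in $\lambda\in\Lambda$,*

$$\mathscr L[\lambda](\hat w+\bar w)=\tfrac12\,\Omega[\lambda](\bar w)+o(\nu^2(\bar w)).$$

*Proof.* We have

$$H(t,\hat x+\bar x,\hat u+\bar u)=H(t,\hat x+\bar x,\hat u)+\psi F(t,\hat x+\bar x)\bar u .$$

Expand the first summand to second order in $\bar x$, and the second summand to first order. The remainder is $o(|\bar x|^2)+O(|\bar x|^2|\bar u|)=o(|\bar x|^2)$, uniformly in $t$ and $\lambda$. The second order expansion of $l$ has remainder $o(|\bar p|^2)$.

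In the resulting expansion of $\mathscr L[\lambda]$, the constant term is zero. The linear term is the left side of (2.1), which vanishes by (1.5). The quadratic term is $\frac12\Omega[\lambda](\bar w)$. □

## 3. Proof of the Necessity

Let $\hat w$ be a weak minimum, and fix $\bar w\in K_0$. For small $(s,h)\in\mathbb R\times E$, let $w(s,h)$ be the process with the same initial state and control as $\hat w+s\bar w+Rh$.

By the classical theorem on dependence of solutions on parameters (see, e.g., [1]), $w(s,h)$ is of class $C^2$ in the norm $\|\cdot\|_\infty$, and its derivative at the origin is $(s,h)\mapsto s\bar w+Rh$. (The integral form of (1.2) is a $C^2$ equation for the continuous function $x$, and its derivative in $x$ is the invertible Volterra operator $x\mapsto x-\int_0^tAx\,d\tau$.)

Let $G(s,h)$ be the value of $\Phi$ at the endpoints of $w(s,h)$. Then $G$ is of class $C^2$, and for some $q\in\mathbb R^m$

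$$G_h(0,0)=\Phi'|_E,\qquad G(s,0)=s\,\Phi'\bar p+s^2q+o(s^2),\qquad \Phi'\bar p\in Z. \tag{3.1}$$

The Euclidean distance from $a$ to $Z$ equals $|\pi(a)|$, where $\pi$ replaces each $a_i$, $i\in I$, by $a_i^+$ and keeps the other components. At a point $a\notin Z$ this distance is differentiable. Its gradient $\mu=\pi(a)/|\pi(a)|$ is a unit vector with $\mu_i\ge0$ for $i\in I$, and $\mu a>0$.

**Step 1. The penalty problem.** Let $e_0\in\mathbb R^m$ be the coordinate vector corresponding to the cost. For small $s>0$, let $h_s$ solve the problem

$$\operatorname{dist}\big(G(s,h)+s^3e_0,\ Z\big)+\frac{|h|^2}{s}\to\min,\qquad h\in E,\quad |h|\le s. \tag{3.2}$$

By (3.1), the value at $h=0$ is $O(s^2)$. Hence $|h_s|^2=O(s^3)$, so $h_s/s\to0$ and $h_s$ lies in the interior of the ball.

The point $a_s=G(s,h_s)+s^3e_0$ is not in $Z$. Otherwise $w(s,h_s)$ would be admissible (the inactive constraints hold by continuity) and would have $J\le-s^3$, contrary to the weak minimality.

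Let $\lambda_s$ be the gradient of the distance at $a_s$. The inequality $\lambda_sa_s>0$ and the Fermat rule give

$$\lambda_sG(s,h_s)\ge-s^3,\qquad\quad \lambda_sG_h(s,h_s)\,h=-\frac2s\,(h_s,h)\quad\text{for all }h\in E. \tag{3.3}$$

Pass to a sequence $s\to0$ along which $\lambda_s\to\lambda$. Then $|\lambda|=1$, $\alpha\ge0$, and $\lambda\Phi'h=0$ for all $h\in E$. By Lemma 2.2, a positive multiple of $\lambda$ lies in $\Lambda$.

**Step 2. The sign of the second variation.** By Taylor's formula at $h_s$ and (3.3), for small $s$,

$$\lambda_sG(s,0)\ \ge\ \lambda_sG(s,h_s)-\lambda_sG_h(s,h_s)h_s-C|h_s|^2\ \ge\ -s^3+\Big(\frac2s-C\Big)|h_s|^2\ \ge\ -s^3.$$

Since $\Phi'\bar p\in Z$, we have $\lambda_s\Phi'\bar p\le0$. Substituting (3.1), dividing by $s^2$ and passing to the limit, we get $\lambda q\ge0$.

Now rescale $\lambda$ so that $\lambda\in\Lambda$. We have $\lambda\Phi'\bar p=0$, because $\bar p\in E$. Moreover, $w(s,0)$ is a process, and $\|w(s,0)-\hat w-s\bar w\|_\infty=o(s)$. So Lemma 2.3 yields

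$$s^2\lambda q+o(s^2)=\lambda G(s,0)=\mathscr L[\lambda](w(s,0))=\tfrac12s^2\,\Omega[\lambda](\bar w)+o(s^2).$$

Thus $\Omega[\lambda](\bar w)=2\lambda q\ge0$, which proves assertion a). □

Stationarity was not used here. Taking $\bar w=0$, the same argument shows that every weak minimum is stationary.

## 4. Proof of the Sufficiency

By (1.7) and Lemma 2.1, there is $c_1>0$ such that $\Omega[\Lambda]\ge c_1\nu^2$ on $K_0$. We prove that, for some $b,\delta>0$,

$$\sigma(w)\ge b\,\nu^2(w-\hat w)\qquad\text{for all }w\in W\text{ with }\|w-\hat w\|_\infty<\delta. \tag{4.1}$$

This implies (1.8). It also implies the strict weak minimality, because $\sigma(w)=J(w)^+$ for admissible $w$, and $\nu$ is a norm.

Suppose (4.1) fails for all $b,\delta$. Then there is a sequence $w=\hat w+\varepsilon\bar w$ in $W$, whose index we omit, such that $\varepsilon>0$ and

$$\nu(\bar w)=1,\qquad \varepsilon\|\bar w\|_\infty\to0,\qquad \sigma(w)=o(\varepsilon^2). \tag{4.2}$$

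In particular $\varepsilon\to0$, and the quantities $|\bar p|$, $\|\bar x\|_2$, $\|\bar y\|_2$, $|\bar y(T)|$ do not exceed $1$. The controls $\bar u$ may be unbounded along the sequence.

Since $\alpha\ge0$, we have $\mathscr L[\lambda](w)\le C\sigma(w)$ for all $\lambda\in\Lambda$. So Lemma 2.3 gives

$$\Omega[\Lambda](\bar w)\le o(1). \tag{4.3}$$

We will move $\bar w$ into $K_0$ while changing $\nu$ and $\Omega[\Lambda]$ only by $o(1)$.

**Step 1. The residual.** Let

$$\rho=\dot x-f(t,x)-F(t,x)u,\qquad \bar\rho=\dot{\bar x}-A\bar x-B\bar u .$$

Subtracting the equation for $\hat w$, we obtain

$$\varepsilon\bar\rho=\rho+\big[f(t,x)+F(t,x)\hat u-f(t,\hat x)-F(t,\hat x)\hat u-\varepsilon A\bar x\big]+\varepsilon\big[F(t,x)-F(t,\hat x)\big]\bar u .$$

The first bracket is $O(\varepsilon^2|\bar x|^2)$ and the second is $O(\varepsilon|\bar x|)$. Hence $|\bar\rho|\le|\rho|/\varepsilon+C\varepsilon\|\bar w\|_\infty|\bar x|$. Using $\|\rho\|_1\le\sigma(w)$, $\|\bar y\|_\infty\le T\|\bar w\|_\infty$ and (4.2), we get the key estimate:

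$$\int_0^T(1+|\bar y|)\,|\bar\rho|\,dt\ \le\ \big(\varepsilon+T\varepsilon\|\bar w\|_\infty\big)\frac{\sigma(w)}{\varepsilon^2}+C\varepsilon\|\bar w\|_\infty\int_0^T(1+|\bar y|)\,|\bar x|\,dt\ \to\ 0. \tag{4.4}$$

**Step 2. The correction.** Passing to a subsequence, assume $\bar p\to p_*$. The vectors $\Phi(\hat p+\varepsilon\bar p)/\varepsilon$ tend to $\Phi'p_*$, and their distance to $Z$ is at most $\sigma(w)/\varepsilon\to0$. Therefore $\Phi'p_*\in Z$.

Define $z$ by $\dot z=Az+\bar\rho$, $z(0)=0$. By (4.4) and the Gronwall lemma, $\|z\|_\infty\to0$. The pair $\bar w-(z,0)$ lies in $S$, and its endpoints $p'\in E$ tend to $p_*$. As $E$ is closed, $p_*\in E$. Put

$$\tilde w=(\tilde x,\tilde u)=R(p_*-p')-(z,0).$$

Then $\bar w+\tilde w$ lies in $S$ and has endpoints $p_*$. Thus

$$\bar w+\tilde w\in K_0,\qquad \|\tilde w\|_\infty\to0,\qquad \dot{\tilde x}=A\tilde x+B\tilde u-\bar\rho. \tag{4.5}$$

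**Step 3. The change of $\Omega$.** Expand $\Omega[\lambda](\bar w+\tilde w)-\Omega[\lambda](\bar w)$ by (1.6). Since $|\bar p|$ and $\|\bar x\|_2$ are bounded, every term not containing $\bar u$ is $O(\|\tilde w\|_\infty)$. The only remaining term is $-2\int_0^T(P\tilde x,\bar u)\,dt$. Integrating by parts and using (4.5), we find

$$\int_0^T(P\tilde x,\bar u)\,dt=(P\tilde x,\bar y)\big|_{t=T}-\int_0^T\big((\dot P+PA)\tilde x+PB\tilde u,\ \bar y\big)\,dt+\int_0^T(P\bar\rho,\bar y)\,dt. \tag{4.6}$$

The first two terms on the right are $O(\|\tilde w\|_\infty)$, and the third tends to zero by (4.4). All these bounds are uniform in $\lambda\in\Lambda$. Together with (4.3), they give

$$c_1\nu^2(\bar w+\tilde w)\ \le\ \Omega[\Lambda](\bar w+\tilde w)\ =\ \Omega[\Lambda](\bar w)+o(1)\ \le\ o(1).$$

But $\nu(\bar w)=1$ and $\nu(\tilde w)\to0$, so the left side tends to $c_1>0$. This contradiction proves (4.1) and completes the proof of Theorem 1.1. □

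## 5. On Orders with a Divisor

The same argument covers the finer orders described in [6, Sec. 7]. Suppose that, for a bounded measurable $k\times r$ matrix $D(t)$,

$$B=\widetilde BD,\qquad P^*[\lambda]=\widetilde P^*[\lambda]\,D\quad\text{for all }\lambda\in\Lambda,$$

where the $n\times k$ matrices $\widetilde B$ and $\widetilde P^*[\lambda]$ are Lipschitz in $t$. Define $\gamma_D$ and $\nu_D$ as before, but with $\dot{\bar y}=D\bar u$, $\bar y(0)=0$.

**Theorem 5.1.** *Under these assumptions, if $\hat w$ is stationary and (1.7) holds with $\gamma_D$ in place of $\gamma$, then $\hat w$ is a weak minimum and (1.8) holds with $\gamma_D$.*

*Proof.* Choose $\widetilde P[\lambda]$ on a basis of the span of $\Lambda$ taken from $\Lambda$, and extend it linearly. Its bounds are then uniform on $\Lambda$. In Lemma 2.1 take $\xi=\bar x-\widetilde B\bar y$. In (4.4) use $\|\bar y\|_\infty\le C\|\bar w\|_\infty$. In (4.6) start from $(P\tilde x,\bar u)=(\widetilde P\tilde x,\dot{\bar y})$. Nothing else changes, and we obtain (4.1) for the seminorm $\nu_D$. Hence an admissible $w$ near $\hat w$ has either $J(w)>0$, or $x=\hat x$ and $J(w)=0$. □

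The minimum in Theorem 5.1 need not be strict, as the example $\dot x=0$, $J=x^2(0)$, $D=0$ shows.
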